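# ON THE CHEAPEST TOUR ADJACENT TO A GIVEN TOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding the cheapest neighbor of a given vertex of the asymmetric traveling salesman polytope is studied. Under the triangle inequality, every tour on $n\ge3$ cities has a neighbor costing at most twice the optimum, and the constant 2 is best possible. The cheapest neighbor can then be approximated within a factor 2 by solving one traveling salesman problem, while achieving any smaller factor is $\Sigma_2^p$-hard. Passing to the convex hull of the neighbors of a vertex $k$ times gives an optimization problem which is $\Sigma_{k+1}^p$-complete for each fixed $k$, and PSPACE-complete when $k$ is part of the input.

## 1. Introduction

A traveling salesman must visit each of $n$ cities once and return to his starting point, paying $c_{ij}$ to go from $i$ to $j$. His possible tours are the cyclic permutation matrices of order $n$. Their convex hull $K_T$ lies inside the convex hull $K_A$ of all permutation matrices.

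Murty [9, Corollary 1] observed that the salesman's problem is that of finding the cheapest neighbor of one vertex of $K_A$, the unit matrix. He then turned to the neighbors of a tour on $K_T$, with a simplex method in view. Putting these two parts of his paper together raises a question which does not seem to have been asked. *What becomes of the cheapest neighbor problem when it is posed on $K_T$ itself, and when the construction is repeated?*

For $n\ge3$ and costs satisfying the triangle inequality, we show that one step from any tour reaches a tour of at most twice the optimal cost, and that 2 cannot be lowered (Theorem 1). For these costs, 2 is also the exact threshold for approximating the cheapest neighbor with an NP oracle, unless the polynomial hierarchy collapses (Theorem 2). The hard instances are ones whose optimal tours can be written down by inspection. Thus one greatest-improvement step on $K_T$ is harder than the whole traveling salesman problem, again barring a collapse. If a step is measured by the decrease in cost, the threshold is $n^{1-o(1)}$ (Theorem 3). Each repetition of Murty's construction raises the complexity by exactly one level of the hierarchy (Theorem 4).

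The closest earlier results are these. Padberg and Rao [10] proved that two steps on $K_T$ lead from any tour to any other. Papadimitriou [11] proved that nonadjacency of two given tours is NP-complete. De Loera, Kafer and Sanità [4] proved that it is NP-hard to decide whether a vertex of a bipartite matching polytope has an optimal neighbor. Wulf [15] reached the second level of the hierarchy with a different problem, the diameter of bipartite perfect matching polytopes.

## 2. Notation

We identify an assignment with its permutation, its matrix and its set of unit cells. Thus $t(i)$ is the city following $i$ in the tour $t$, and $t\cup u$ is a set of cells. Permutations are multiplied from right to left. The set of all tours is $T$, and $n\ge3$.

Costs are nonnegative integers and need not be symmetric. They are *metric* if $c_{ij}\le c_{ih}+c_{hj}$ for all distinct $i,h,j$. The cost of $t$ is $c(t)$, the least cost of a tour is $\mathrm{OPT}$, and the least cost of a tour adjacent to $t$ on $K_T$ is $\nu(t)$.

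A tour $u\ne t$ is a *Murty neighbor* of $t$ if $t\cup u$ contains no third tour. It is a *pivot neighbor* of $t$ if $t^{-1}u$ has exactly one nontrivial cycle, which is the condition for adjacency on $K_A$ [1]. An assignment in $t\cup u$ agrees with $t$ or with $u$ on each cycle of $t^{-1}u$, and the tours within a given set of cells span a face of $K_T$. Hence

$$\text{pivot neighbor}\ \Rightarrow\ \text{Murty neighbor}\ \Rightarrow\ \text{adjacent tour}.$$

The converse of the second implication was asserted in [9, Theorem 2] and disproved by Rao [12]. It is not used here.

For a set $S$ of 0–1 vectors and $v\in S$, let $N_v(S)$ be the set of points adjacent to $v$ on $\operatorname{conv}S$. We use two standard criteria for distinct $v,w\in S$.

(A) They are adjacent if and only if no convex combination of points of $S$ equal to $\frac12(v+w)$ gives positive weight to a third point. In particular, they are not adjacent if $v+w$ is the sum of two other points of $S$.

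(B) They are nonadjacent if and only if the segment joining them meets $\operatorname{conv}(S\setminus\{v,w\})$. For sets of tours, nonadjacency is therefore certified by at most $n^2+1$ members of $S$ and a linear program.

We write $\mathbf 1$ for a vector of ones, and $\bar a=\mathbf 1-a$.

Costs are *circular* if the cities are placed at the positions $0,\dots,L-1$, where $L\ge2$, with one or two cities at each position, and $c_{ij}$ is the least nonnegative residue of $\mathrm{pos}(j)-\mathrm{pos}(i)$ modulo $L$. Such costs are metric, and every tour costs a positive multiple of $L$. The tours of cost $L$ are exactly those which take the positions in cyclic order and visit two cities at the same position consecutively.

## 3. Mathematical theory

We first determine how close to the optimum one step can be guaranteed to come.

**THEOREM 1.**

(i) *For any tours $t$ and $s$ there is a pivot neighbor $u$ of $t$ such that $c(u)\le2c(s)$ for all metric costs. Hence $\nu(t)\le2\,\mathrm{OPT}$ for metric costs.*

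(ii) *For every $n\ge6$ there are metric costs and a tour $t$ with $\nu(t)=2\,\mathrm{OPT}>0$.*

*Proof.* (i) Put $\pi=t^{-1}s$. For a set $R$ of cities, let $\gamma$ permute $R$ cyclically in the order in which $s$ visits it, and fix all other cities. By Lemma 1 below, if $|R|$ is odd then $u=s\gamma$ is a tour with $c(u)\le2c(s)$. Since $t^{-1}u=\pi\gamma$, it suffices to choose $R$ of odd size so that $\pi\gamma$ has exactly one nontrivial cycle.

If the points of a cycle $\gamma$ lie in different cycles of $\pi$, fixed points included, then $\pi\gamma$ merges those cycles into one and leaves the others unchanged. Let $\pi$ have $k$ nontrivial cycles.

*Case 1: $k=0$.* Take any three cities.

*Case 2: $k$ is odd.* Take one city from each nontrivial cycle.

*Case 3: $k>0$ is even and $\pi$ has a fixed point.* Take one city from each nontrivial cycle, and one fixed point.

*Case 4: $k>0$ is even and $\pi$ has no fixed point.* For a city $y$, let $I(y)$ be the set of interior cities of the segment of $s$ from $\pi(y)$ to $y$. Choose $y$ with $|I(y)|$ least, and put $x=\pi(y)$.

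No cycle of $\pi$ lies within $I(y)$. Otherwise, let $z$ be the last city of that cycle along the segment. Then $\pi(z)$ occurs earlier in $I(y)$, so $|I(z)|<|I(y)|$, a contradiction.

Let $R$ consist of $x$, $y$, and one city outside $I(y)$ from each of the other $k-1$ cycles. Then $|R|=k+1$ is odd and $\gamma(x)=y$. Hence $\gamma=(x\ y)\gamma'$, where $\gamma'$ is the cycle $\gamma$ with $x$ deleted. The permutation $\pi'=\pi\,(x\ y)$ is $\pi$ with $x$ removed from its cycle and made a fixed point. The cycle $\gamma'$ contains exactly one point of every cycle of $\pi'$ other than $\{x\}$. So $\pi\gamma=\pi'\gamma'$ is a cycle of length $n-1$.

(ii) Take the circular costs $c_{ij}=(j-i)\bmod n$. The tour $s=1\,2\,3\cdots n$ costs $n$, and every other tour costs at least $2n$. Let $t=1\,3\,2\,4\,6\,5\,7\cdots n$. Then $s+t$ is the sum of the tours $1\,3\,2\,4\,5\,6\,7\cdots n$ and $1\,2\,3\,4\,6\,5\,7\cdots n$, so $s$ is not adjacent to $t$. Thus $\nu(t)\ge 2n$, with equality by (i). ∎

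**LEMMA 1.** *Let $x_1,\dots,x_r$ be distinct cities listed in the order of the tour $s$, with $r$ odd, and let $\gamma=(x_1\ \cdots\ x_r)$. Then $u=s\gamma$ is a tour, and $c(u)\le2c(s)$ for metric costs.*

*Proof.* If $r=1$ then $u=s$. Let $r\ge3$, and read subscripts modulo $r$. Let $B_i$ be the segment of $s$ from $s(x_{i-1})$ to $x_i$. These segments partition the cities. The assignment $u$ follows each $B_i$ to its end and then goes to $s(x_{i+1})$, the first city of $B_{i+2}$. As $r$ is odd, $u$ is a tour.

The triangle inequality along $s$ gives

$$c_{x_i,\,s(x_{i+1})}-c_{x_i,\,s(x_i)}\le\sum_{j\in B_{i+1}}c_{j,\,s(j)}.$$

Summing over $i$, we obtain $c(u)-c(s)\le c(s)$. ∎

Joining cycles through one representative of each is familiar from subtour patching, as in Frieze, Galbiati and Maffioli [5]. Here it is applied to the cycles of $t^{-1}s$ in place of subtours.

**COROLLARY 1.** *For metric costs, a tour with no cheaper pivot neighbor costs at most $2\,\mathrm{OPT}$. The same holds for a tour with no cheaper Murty neighbor.*

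*Proof.* Take $s$ optimal in Theorem 1(i). Then $c(t)\le c(u)\le2\,\mathrm{OPT}$. ∎

So although Murty's test misses some edges of $K_T$, a simplex method based on it can stop only within a factor 2 of the optimum when the costs are metric.

## 4. The complexity of choosing an adjacent tour

We use the following results of Stockmeyer and Wrathall [13]. Deciding a Boolean sentence with $k$ alternating blocks of quantifiers, the first existential, is $\Sigma_k^p$-complete. The quantifier-free part may be taken in conjunctive normal form for odd $k$ and in disjunctive normal form for even $k$. With an unbounded number of blocks the problem is PSPACE-complete.

**THEOREM 2.** *Given $t$, $c$ and $B$, it is $\Sigma_2^p$-complete to decide whether $\nu(t)\le B$. For circular costs, $\nu(t)$ is either $\mathrm{OPT}$ or $2\,\mathrm{OPT}$, and it is already $\Sigma_2^p$-hard to decide whether $\nu(t)=\mathrm{OPT}$. The same statements hold if adjacent tours are replaced by Murty neighbors.*

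The proof needs an encoding of formulas by faces of $K_T$. Billera and Sarangarajan [3] showed that every 0–1 polytope is affinely equivalent to such a face, and Maksimenko [8] gave an efficient construction for formulas in conjunctive normal form. We need control over individual cells, and so we prove a variant. It combines an exclusive-or device of the kind used in [6], [11] with the following theorem.

*Barrington's theorem* [2]. From a formula of depth $d$, with negations and binary conjunctions and disjunctions, one can compute in time polynomial in $4^d$ a list of $\ell\le4^d$ instructions $(z_l,\sigma_l^0,\sigma_l^1)$. Here $z_l$ is a variable and $\sigma_l^0,\sigma_l^1$ are permutations of $\{1,\dots,5\}$. The product $\sigma_\ell^{z_\ell}\cdots\sigma_1^{z_1}$ is a 5-cycle when the formula is true, and the identity when it is false.

Every formula used below has bounded depth when conjunctions and disjunctions of any length are allowed. It can therefore be written with $4^d$ polynomial in its size.

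**LEMMA 2.** *Let $X\subseteq\{0,1\}^N$ be the set of common solutions of $q$ formulas of depth at most $d$, and let a list of $m$ ordered pairs of variables be given, with repetitions allowed. In time polynomial in $N+m+q4^d$ one can construct a set $D$ of nondiagonal cells on $O(N+m+q4^d)$ cities, each labeled $1$, $z$ or $1-z$ for some variable $z$, with the following properties.*

(a) *Each row and each column contains either one cell, labeled $1$, or two cells, labeled $z$ and $1-z$ for one variable $z$. Every variable occurs.*

(b) *Let $\Lambda(w)$ be the matrix of values of the labels at $w$, with zeros outside $D$. The tours contained in $D$ are exactly the matrices $\Lambda(w)$ with $w\in X$.*

(c) *There are distinct cities $\beta_1,\dots,\beta_m$ such that, if $(z,z')$ is the $i$th pair, then $\beta_i$ is entered by a cell labeled $z$ and left by a cell labeled $z'$.*

*In particular, $\Lambda$ is an affine isomorphism of $\operatorname{conv}X$ onto a face of $K_T$.*

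*Proof.* We first build a directed multigraph $G$ out of boxes, each with an entry and an exit.

A *choice box* for $z$ consists of two parallel arcs from its entry to its exit, labeled $z$ and $1-z$.

The *box of a formula* has cities $(l,j)$ for $0\le l\le\ell$ and $1\le j\le5$. From $(l-1,j)$ there is an arc labeled $z_l$ to $(l,\sigma_l^1(j))$ and an arc labeled $1-z_l$ to $(l,\sigma_l^0(j))$. For $j\ne1$ there is an arc labeled $1$ from $(\ell,j)$ to $(0,j)$. The entry is $(0,1)$ and the exit is $(\ell,1)$. If the formula is true at $w$, the arcs of value 1 form one path from entry to exit through all cities of the box. If it is false, they contain a closed subtour.

Take a box for each formula, a choice box for each variable, and two consecutive choice boxes for each pair in the list. Arrange them in a ring, identifying each exit with the next entry. Let $\beta_i$ be the city shared by the two boxes of the $i$th pair. In the resulting graph $G$, the arcs of value 1 at $w$ form a tour exactly when $w\in X$.

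We now force a tour to treat all occurrences of a variable alike. For each $z$, arrange in a cyclic list the cities whose outgoing arcs are labeled $z$ and $1-z$. Couple the arc labeled $z$ out of each of these cities with the arc labeled $1-z$ out of the next. Every arc with a nonconstant label lies in exactly one couple. Replace each couple $(e,f),(e',f')$ by the two paths

$$e\to i_1\to i_2\to i_3\to f,\qquad e'\to i_3\to i_2\to i_1\to f',$$

where $i_1,i_2,i_3$ are new cities. Label the cells of the first path $z$ and those of the second $1-z$. This defines $D$, which has no parallel arcs. Properties (a) and (c) hold by construction, and $\Lambda(w)$ is a tour for every $w\in X$.

Conversely, a tour in $D$ must pass through $i_2$ as $i_1i_2i_3$ or as $i_3i_2i_1$. In the first case it can enter $i_1$ only from $e$ and leave $i_3$ only for $f$, so it uses all of the first path and none of the second. The other case is symmetric. The tour therefore comes from a tour of $G$ using exactly one arc of each couple. Such a tour leaves a city by its $z$-arc if and only if it leaves the next city of the list by its $z$-arc. So it consists of the arcs of value 1 at some $w$, and then $w\in X$. ∎

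*Proof of Theorem 2.* Adjacency is in coNP by (B), and being a Murty neighbor is in coNP by definition. So both problems are in $\Sigma_2^p$. For circular costs, Theorem 1(i) shows that the least cost of a neighbor of either kind is $L$ or $2L$.

For hardness, take a sentence $\exists a\,\forall b\ \psi(a,b)$, with $a,b\in\{0,1\}^m$ and $\psi$ in disjunctive normal form. Use the variables $(g,h,x_1,\dots,x_m,y_1,\dots,y_m)$. Let $X$ consist of $\mathbf 0$, $\mathbf 1$, and the two points

$$(1,0,a,b),\qquad(0,1,\bar a,\bar b)\tag{1}$$

for each $(a,b)$ at which $\psi$ is false. Apply Lemma 2 to a formula for $X$, with $m$ copies of the pair $(g,h)$. Note that $D=\Lambda(\mathbf 0)\cup\Lambda(\mathbf 1)$.

For each $i$, let $P_i$ be the cell labeled $g$ entering $\beta_i$, and let $Q_i$ be the cell labeled $h$ leaving it. Choose a cell $E_i=(e_i,f_i)$ labeled $1-x_i$. These $3m$ cells are distinct. Add new cities $\alpha_1,\dots,\alpha_m$, and define the following tours.

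The tour $t$ is $\Lambda(\mathbf 0)$ with each $\alpha_i$ inserted into the arc $E_i$.

For $a\in\{0,1\}^m$, the tour $s_a$ is $\Lambda(\mathbf 1)$ with $\alpha_i$ inserted into $P_i$ if $a_i=1$, and into $Q_i$ if $a_i=0$.

Place the old cities at consecutive positions in the order of $\Lambda(\mathbf 1)$, and place $\alpha_i$ at the position of $\beta_i$. For these circular costs, the optimal tours are exactly the $s_a$.

Fix $a$. Let $F_i\in\{P_i,Q_i\}$ be the cell into which $s_a$ inserts $\alpha_i$, and let $z_i\in\{g,h\}$ be its label. The set $t\cup s_a$ is $D$ with $E_i$ and $F_i$ both subdivided by $\alpha_i$, for every $i$. Give both halves of a subdivided cell its label. This defines an injective affine map $\Lambda_a$ with $\Lambda_a(\mathbf 0)=t$ and $\Lambda_a(\mathbf 1)=s_a$. We claim that the tours in $t\cup s_a$ are exactly the $\Lambda_a(w)$ with $w$ in

$$X_a=\{w\in X:\ x_i=z_i\text{ for all }i\}.$$

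If $w\in X_a$, the tour $\Lambda(w)$ contains exactly one of $E_i,F_i$ for each $i$. Hence $\Lambda_a(w)$ is a tour.

Conversely, let $u\subseteq t\cup s_a$ be a tour. Let $R_i$ and $C_i$ be the sets of rows and columns of $D$ in which the variable $x_i$ occurs. By (a), $|R_i|=|C_i|$, and the cells of $D$ in the rows $R_i$ are exactly those in the columns $C_i$. In $t\cup s_a$, the only cell with its row in $R_i$ and its column outside $C_i$ is $(e_i,\alpha_i)$. The only cell with its column in $C_i$ and its row outside $R_i$ is $(\alpha_i,f_i)$. Since $u$ is an assignment, it uses both of these cells or neither. Thus it passes through $\alpha_i$ along the two halves of $E_i$ or along the two halves of $F_i$.

Skipping all the $\alpha_i$ therefore gives a tour in $D$ containing exactly one of $E_i,F_i$ for each $i$. By (b), this tour is $\Lambda(w)$ for some $w\in X_a$, and $u=\Lambda_a(w)$. The claim follows.

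When $(g,h)=(1,0)$ the equations $x_i=z_i$ say that $x=a$, and when $(g,h)=(0,1)$ they say that $x=\bar a$. So $X_a$ consists of $\mathbf 0$, $\mathbf 1$, and the points (1) for this particular $a$.

If $\psi(a,b)$ is true for every $b$, then $X_a=\{\mathbf 0,\mathbf 1\}$, and $s_a$ is a Murty neighbor of $t$. Otherwise $X_a$ contains two points (1). Their sum is $\mathbf 1$, so $t+s_a$ is the sum of two other tours, and $s_a$ is not adjacent to $t$. Hence $t$ has an optimal neighbor, in either sense, exactly when the sentence is true. ∎

**COROLLARY 2.** *For metric costs, an adjacent tour of cost at most $2\nu(t)$ can be found in polynomial time with an NP oracle. If this can be done with a constant less than $2$, even for circular costs only, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Find an optimal $s$ with the oracle and apply the construction of Theorem 1(i). For circular costs, an algorithm with a smaller constant returns a tour of cost $L$ exactly when $\nu(t)=L$. ∎

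For general costs it is more natural to measure a step from $t$ to $u$ by its *gain* $c(t)-c(u)$. The greatest gain is $\Delta(t)=c(t)-\nu(t)$, which is positive when $t$ is not optimal. Part (i) of the next theorem is the steepest-edge argument of [4, Theorem 4], adapted to $K_T$. Part (ii) shows that it is nearly best possible.

**THEOREM 3.** *Consider instances in which $t$ is not optimal.*

(i) *An adjacent tour with gain at least $3\Delta(t)/n$ can be found in polynomial time with an NP oracle.*

(ii) *For every fixed $0<\varepsilon<1$, finding an adjacent tour with gain at least $\Delta(t)/n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, even for metric costs.*

*Proof.* (i) Consider the points $(u-t)/|u\setminus t|$ for tours $u\ne t$. In each of them the entries in the cells of $t$ sum to $-1$, so their convex hull is a cross section of the cone of $K_T$ at $t$. By binary search with the oracle, find $u$ whose point has least cost, breaking ties lexicographically by the coordinates of the point. This point is a vertex of the cross section, so $u-t$ is the direction of an edge. A ray from $t$ contains at most one other 0–1 point, and hence $u$ is adjacent to $t$. Comparison with an optimal tour gives

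$$\frac{c(t)-c(u)}{|u\setminus t|}\ge\frac{c(t)-\mathrm{OPT}}{n}\ge\frac{\Delta(t)}n.$$

Distinct tours differ in at least three rows, and (i) follows.

(ii) Take $\psi$ as before. Let $Y$ consist of $\mathbf 0$ and the points

$$\begin{aligned}
&W_a=(1,1,a,\bar a,\mathbf 1)&&\text{for all }a,\\
&(1,0,a,\bar a,b)&&\text{whenever }\psi(a,b)\text{ is false},\\
&(0,1,\mathbf 0,\mathbf 0,b)&&\text{for all }b.
\end{aligned}$$

Call the points $W_a$ *full*. For $M\ge2$, let $X$ be the set of $M$-tuples of points of $Y$ in which all entries are full or none is. This set is defined by one formula for each entry and one for each pair of consecutive entries. So Lemma 2 gives $n\le Mp$, where $p\ge2$ is polynomial in the size of $\psi$ and independent of $M$. Choose $M=p^{\lceil1/\varepsilon\rceil}$, so that $n^{1-\varepsilon}\le M^{1-\varepsilon^2}<M$.

Let $g_j$ be the first coordinate of the $j$th entry. Give cost 1 to one cell labeled $1-g_j$ for each $j$, cost 0 to the other cells of $D$, and cost $M+1$ to cells outside $D$. Put $t=\Lambda(\mathbf 0)$. The gain of $\Lambda(w)$ is $\sum_jg_j$, so $t$ is not optimal. Tours not contained in $D$ have negative gain. Adding $M+1$ to every cost makes the costs metric and changes no gain.

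Suppose $\psi(a,b)$ holds for some $a$ and all $b$, and let $w=(W_a,\dots,W_a)$. Any point used in a convex combination equal to $w/2$ is at most $w$ in every coordinate. If such a point has $g_1=1$, its first entry can only be $W_a$. All its entries are then full, and it equals $w$. So $w$ has weight $\frac12$, and the remaining weight is on $\mathbf 0$. By (A), $w$ is adjacent to $\mathbf 0$, and $\Delta(t)=M$.

Suppose the sentence is false. Then every $W_a$ is a sum $(1,0,a,\bar a,b)+(0,1,\mathbf 0,\mathbf 0,\bar b)$ of points of $Y$. So each tuple of full entries is a sum of two nonzero points of $X$. The same is true of any other tuple with two or more nonzero entries. By (A), a neighbor of $\mathbf 0$ has only one nonzero entry, and $\Delta(t)\le1$.

Thus the tour required in (ii) has gain greater than 1 exactly when the sentence is true. ∎

We now repeat Murty's construction. By [9, Theorem 1], which is due to Heller, $T$ consists of those neighbors of the unit matrix on $K_A$ that have no diagonal cell. Given tours $t_1,\dots,t_k$, continue with

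$$T_0=T,\qquad T_j=N_{t_j}(T_{j-1})\quad(1\le j\le k),$$

where $T_j$ is taken to be empty if $t_j\notin T_{j-1}$. At each stage, adjacency refers to the convex hull of the tours that remain.

**THEOREM 4.** *For each fixed $k\ge1$ it is $\Sigma_{k+1}^p$-complete to decide, given $t_1,\dots,t_k$, $c$ and $B$, whether $T_k$ contains a tour of cost at most $B$. When $k$ is part of the input, the problem is PSPACE-complete. Hardness holds even if all costs are $1$ or $2$ and $t_j\in T_{j-1}$ for every $j$.*

*Proof.* By (B), $u\in T_j$ exactly when $u$ and $t_j$ are distinct members of $T_{j-1}$ and no list of at most $n^2+1$ other members certifies their nonadjacency. By induction, membership in $T_j$ is in $\Pi_j^p$. The same recursion runs in polynomial space when $k$ varies. Guessing $u$ gives both upper bounds.

For hardness, let $\chi(a_0,\dots,a_k)$ be in conjunctive normal form, with each $a_i\in\{0,1\}^m$. A *position of depth $i$* is a sequence $p=(a_0,\dots,a_i)$. A position of depth $k$ is *good* if it satisfies $\chi$. A position of smaller depth is good if none of its extensions $pa$ by one term is good. A good position of depth 0 exists exactly when

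$$\exists a_0\ \neg\exists a_1\ \neg\exists a_2\cdots\neg\exists a_k\ \chi.$$

Moving the negations inward gives the complete problems quoted at the start of this section.

We use vectors with *blocks* $0,\dots,k$ of $2m$ coordinates each, and $k$ further coordinates called *markers*. Define three kinds of points.

For a position $p$ of depth $i$, the point $x_p$ has $(a_l,\bar a_l)$ in block $l$ for $l\le i$, ones throughout the later blocks, and all markers zero.

For $1\le j\le k$, the point $v_j$ has marker $j$ equal to 1 and all other coordinates zero.

For $a\in\{0,1\}^m$, the point $z_{j,a}$ is $v_j$ with $(\bar a,a)$ in block $j$.

The points $x_p$ have *type* 0, and $v_j$ and $z_{j,a}$ have type $j$. If $p$ has depth $j-1$, then

$$v_j+x_p=z_{j,a}+x_{pa}.\tag{2}$$

Let $X$ consist of all these points except the $x_p$ for which $p$ has depth $k$ and is not good. It is defined by a formula of bounded depth and polynomial size. Put $S_{k+1}=X$, and $S_j=N_{v_j}(S_{j+1})$ for $j=k,\dots,1$. We prove the following by downward induction.

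> The set $S_j$ contains all points of types $1,\dots,j-1$ and all $x_p$ of depth less than $j-1$. For $p$ of depth $j-1$, it contains $x_p$ exactly when $p$ is good.

This holds for $j=k+1$. Assume it for $j+1$, so that in particular $v_j\in S_{j+1}$. Let $y\in S_{j+1}$ be of a type other than $j$, and consider a convex combination of points of $S_{j+1}$ equal to $\frac12(v_j+y)$. The markers show that it gives total weight $\frac12$ to type $j$ and total weight $\frac12$ to the type of $y$. If the only point of type $j$ used is $v_j$, the other points average to the 0–1 vector $y$, and so all equal $y$. The same holds with $v_j$ and $y$ interchanged. To prove adjacency it therefore suffices to identify one of the two halves.

*Case 1: $y$ has type $i$ with $1\le i<j$.* Block $j$ of the midpoint is zero, so no $z_{j,a}$ is used. Hence $y\in S_j$.

*Case 2: $y=x_p$ with $p$ of depth at most $j-1$.* Points of type $j$ vanish in all blocks other than $j$. So the points of type 0 which are used average to $x_p$ in those blocks, and each of them agrees with $x_p$ there.

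If $p$ has depth less than $j-1$, the only such point is $x_p$, and $x_p\in S_j$. If $p$ has depth $j-1$, the only further candidates are the $x_{pa}$, and $x_{pa}\in S_{j+1}$ exactly when $pa$ is good. When $p$ is good there is no such candidate, so $x_p\in S_j$. When $p$ is not good, some $x_{pa}$ lies in $S_{j+1}$, as does $z_{j,a}$. Then (2) shows that $x_p\notin S_j$. This completes the induction.

Apply Lemma 2 to $X$, and put $t_i=\Lambda(v_{k+1-i})$. For any set of tours, those contained in $D$ span a face of its convex hull, and adjacency within a face is the same as adjacency on the whole hull. By induction, the members of $T_i$ contained in $D$ are exactly $\Lambda(S_{k+1-i})$, and $t_i\in T_{i-1}$.

Give cost 2 to cells outside $D$ and to cells labeled $1-z$ with $z$ in block 1. Give cost 1 to the rest. The members of $T_k$ of cost $n$ correspond to the points of $S_1$ whose block 1 consists of ones. These are the $x_p$ with $p$ good and of depth 0. Taking $B=n$ completes the reduction. ∎

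Theorem 4 holds for the symmetric traveling salesman polytope as well. Karp's replacement of each city by a path of three cities [7] identifies $K_T$ with a face of that polytope. Give cost 1 to the edges of these paths and cost 2 to the edges not used by the face.

### 4.1. An algorithm for obtaining a cheap adjacent tour

The proof of Theorem 1 gives the following procedure for a given tour $t$ and metric costs.

*Step 1.* Obtain a tour $s$ by any exact or approximate method, and number the cities along $s$.

*Step 2.* Find the cycles of $\pi=t^{-1}s$, and choose $R=\{x_1<\cdots<x_r\}$ according to Cases 1–4 of that proof. In Case 4, take $y$ to minimize $(y-\pi(y))\bmod n$.

*Step 3.* Put $u(x_i)=s(x_{i+1})$ for each $i$ modulo $r$, and $u(j)=s(j)$ for $j\notin R$.

Steps 2 and 3 take $O(n)$ operations and do not consult the costs. If $c(s)\le\rho\,\mathrm{OPT}$, then $u$ is a pivot neighbor of $t$ with $c(u)\le2\rho\,\mathrm{OPT}\le2\rho\,\nu(t)$. Svensson, Tarnawski and Végh [14] obtain a constant $\rho$ in polynomial time for metric costs. For such costs the cheapest adjacent tour can therefore be approximated within a constant factor without any oracle.

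### 4.2. Numerical examples

Let $s=1\,2\,3\,4\,5\,6$, and let $t$ be the same tour run backward. Then $\pi=(1\ 3\ 5)(2\ 4\ 6)$, and Case 4 applies. With $y=1$ we have $x=3$, $I(y)=\{4,5,6\}$ and $R=\{1,2,3\}$. The result is $u=1\,3\,2\,4\,5\,6$, and $t^{-1}u=(1\ 4\ 6\ 2\ 5)$. For $c_{ij}=(j-i)\bmod6$ we get $c(s)=6$ and $c(u)=12$.

The second example concerns Corollary 1. Take eight cities $i^-,i^+$, with $i$ read modulo 4. Let $c$ be the shortest path distance in the digraph with arcs $i^-\to i^+$ of length 3, arcs $i^+\to(i+1)^-$ of length 0, and arcs $i^+\to(i-1)^-$ of length 2. This digraph contains just two tours: $s$, which runs forward and costs 12, and $t$, which runs backward and costs 20. They are not pivot neighbors, since $t^{-1}s$ has two nontrivial cycles.

Any other tour expands into a closed walk which traverses arcs of length 3 an even number of times, and at least six times. With exactly six traversals it must also use an arc of length 2. So it costs at least 20, and $t$ has no cheaper pivot neighbor.

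The best constant for pivot neighbors in Corollary 1 thus lies between $5/3$ and 2. Unlike the constants in Theorem 1 and Corollary 2, it is not determined here.
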